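# Uncertainty Forces Linearity: Log-Posterior Mixtures in LLMs without Informational Sufficiency or Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Component Analysis (ConCA) extracts concepts from a large language model (LLM) by treating its representation as a linear mixture of concept log-posteriors. The theorem behind it, due to Liu et al. (2026), assumes that the context almost determines the concepts and that the next token says almost nothing about them. It gives no error bound, and under its conditions the zero mixing matrix already works. We prove the linear mixture with neither assumption. Suppose that a softmax fits the next-token log-probabilities to accuracy $\varepsilon$, and that contexts and tokens are diverse relative to its width. Then every token must act on the concepts almost separately. The representation is a linear mixture of log-posteriors up to an error $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$, plus an explicit term for dependence among concepts given the context. The log-posteriors are those of the true concepts if anchor tokens exist, and those of noisy copies otherwise. For an exact fit the unmixing is unique, and at the smallest possible width the mixture is an identity for every context. We also show what fails below and above the widths covered.

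## 1. Introduction

Concept extraction presupposes that the representation of an LLM is related to human-interpretable concepts in some simple way. The form of that relation determines what an extraction method should try to recover, and whether recovery is possible. It is therefore important to know when next-token prediction forces a particular form.

### 1.1 Revisiting the Linear Mixture Theorem

**Linear mixtures of log-posteriors.** Liu et al. (2025) model a context $\mathbf x$ and its next token $y$ as generated by discrete concepts $\mathbf z=(z_1,\dots,z_\ell)$. They relate the representation $\mathbf f(\mathbf x)$ to the joint log-posterior of $\mathbf z$. Liu et al. (2026, the main theorem of their Section 2.2) refine this to individual concepts:
$$
\mathbf f(\mathbf x)\approx \mathbf A\boldsymbol\lambda(\mathbf x)+\mathbf b,\qquad \boldsymbol\lambda(\mathbf x)=\big[\log p(z_i=v\mid \mathbf x)\big]_{i,v}. \tag{1}
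$$
Their method, ConCA, aims to invert this mixture.

**Conditions behind the theorem.** Besides a diversity condition on the unembeddings, they use two limits. *Informational sufficiency* requires $H(\mathbf z\mid\mathbf x)\to0$. *Regularity* requires the total variation (TV) distance between $p(\mathbf z\mid y)$ and $p(\mathbf z\mid y')$ to vanish, at a prescribed rate, for all tokens $y,y'$.

### 1.2 Motivation and Contributions

Regularity makes the next token asymptotically independent of the context. The logits then become constant, and (1) holds with $\mathbf A=0$ (Appendix C). The case that matters for concept extraction is left open.

> **Problem.** Does next-token prediction force a linear mixture when contexts are uncertain and tokens are informative?

**Contributions.** We show that it does, provided the softmax is no wider than the diversity of the vocabulary requires. Theorem 2.1 replaces both limits by diversity conditions, allows an imperfect fit, and bounds the error. It does not assume that tokens factorize over concepts, as Shai et al. (2026) do; it proves that they must. Corollary 3.1 shows that the unmixing is unique. Section 4 shows that the lower end of the width range is necessary, that the dependence on $\varepsilon$ is optimal up to logarithms, and that one spare dimension can break the mixture. Theorem 4.5 bounds the damage done by spare dimensions. Finally, Proposition C.1 gives the optimal replacement for the two limits, up to a factor of four, when the mixture must hold under arbitrarily dependent posteriors.

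## 2. What Forces a Linear Mixture?

### 2.1 Preliminary: Latent Concepts and Token Profiles

Let $z_i\in[k_i]$ with $k_i\ge2$, and let $\mathcal V$ be a finite vocabulary. As in Liu et al. (2026),
$$
p(\mathbf x,y)=\sum_{\mathbf z}p(\mathbf x\mid\mathbf z)\,p(y\mid\mathbf z)\,p(\mathbf z), \tag{2}
$$
with an arbitrary prior. The LLM predicts $\hat p(y\mid\mathbf x)\propto\exp(\mathbf f(\mathbf x)^\top\mathbf g(y)+\beta(y))$, with $\mathbf f(\mathbf x),\mathbf g(y)\in\mathbb R^m$. We assume
$$
|\log\hat p(y\mid\mathbf x)-\log p(y\mid\mathbf x)|\le\varepsilon\quad\text{for all }\mathbf x,y. \tag{3}
$$
Liu et al. take $\beta=0$ and $\varepsilon=0$.

**Product posteriors.** For a law $q$ of $\mathbf z$, put $P_q(y)=\sum_{\mathbf z}p(y\mid\mathbf z)q(\mathbf z)$. Fix a product law $\nu=\prod_i\nu_i$ with full support. For $\theta=(\theta_{iv})$ with $\theta_{ik_i}=0$, let
$$
q_\theta(\mathbf z)\propto\prod_i\nu_i(z_i)e^{\theta_{iz_i}},\qquad \mathcal Q_R=\{q_\theta:\|\theta\|_\infty\le R\}.
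$$
For a context $\mathbf x$, let $q^{\mathbf x}=\prod_ip(z_i\mid\mathbf x)$ and
$$
\Delta(\mathbf x)=\max_y\big|\log p(y\mid\mathbf x)-\log P_{q^{\mathbf x}}(y)\big|.
$$
This measures the dependence among concepts that the next token can detect. It is zero if the concepts are independent given $\mathbf x$.

**Profiles and features.** The *profile* of token $y$ on concept $i$ is the vector $\mu_i(y)$ with entries $\mu_{iv}(y)=\Pr(z_i=v\mid y)$, computed with $\mathbf z\sim q$. Fix $D\ge2$. For each $i$, choose $d_i$ distinct nonconstant monomials of degree at most $D$ in $\mu_{i1},\dots,\mu_{i,k_i-1}$, including the $k_i-1$ linear ones. These functions of $y$ are the *features* of concept $i$. We require
$$
d_1+\dots+d_\ell=m.
$$
Every width $m\ge\sum_i(k_i-1)$ admits such a choice for some $D$. The linear features give $m=\sum_i(k_i-1)$. Adding each $\mu_{i1}^2$ gives $m=\sum_ik_i$, the length of $\boldsymbol\lambda$.

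**Readouts.** A *readout* of concept $i$ is a variable $\tilde z_i$ drawn from $z_i$ through a fixed channel $K_i(a\mid v)$, using independent noise. Write $\tilde{\boldsymbol\lambda}(\mathbf x)=[\log p(\tilde z_i=a\mid\mathbf x)]_{i,a}$.

### 2.2 A Narrow Softmax Linearly Encodes Log-Posteriors

**Theorem 2.1.** *Suppose (2) and (3) hold. Let $R>0$, $\Gamma\ge1$ and $\sigma>0$, and assume the following.*

- ***(i) Diversity Condition.*** *There are tokens $y_0,\dots,y_m$ for which $\mathbf L=(\mathbf g(y_j)-\mathbf g(y_0))_{j=1}^m$ is invertible.*
- ***(ii) Context Diversity Condition.*** *For each $q\in\mathcal Q_{R+1}$ there are real weights with $\sum_{\mathbf x}c_{\mathbf x}=1$ and $\sum_{\mathbf x}|c_{\mathbf x}|\le\Gamma$ such that $\log P_q-\sum_{\mathbf x}c_{\mathbf x}\log p(\cdot\mid\mathbf x)$ is uniformly within $\varepsilon$ of a constant.*
- ***(iii) Pair Diversity Condition.*** *For each $q\in\mathcal Q_R$, list the constant $1$, the features, and the products of two features of different concepts. Every combination of the listed functions, with coefficient vector $c$, has sup norm at least $\sigma\|c\|_1$ on $\mathcal V$.*

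*There is a constant $C_D$, depending only on $D$, with the following property. Put*
$$
\mathcal E=C_D\,\frac{m^3e^{2R}\,\Gamma}{\sigma^4}\;\varepsilon\log^{D+2}(e+1/\varepsilon),
$$
*with $\mathcal E=0$ if $\varepsilon=0$, and suppose $\mathcal E\le1$.*

***(a) Linear mixture.*** *There are token labels $w_i:\mathcal V\to[d_i+1]$, readouts $\tilde z_i\in[d_i+1]$ and a vector $\mathbf b$ such that every context with $q^{\mathbf x}\in\mathcal Q_R$ satisfies*
$$
\big\|\mathbf L^\top\big(\mathbf f(\mathbf x)-\mathbf A\tilde{\boldsymbol\lambda}(\mathbf x)-\mathbf b\big)\big\|_\infty\le\mathcal E+2\Delta(\mathbf x). \tag{4}
$$
*The mixing matrix is given by $(\mathbf L^\top\mathbf A)_{j,(i,a)}=\mathbb 1[w_i(y_j)=a]-\mathbb 1[w_i(y_0)=a]$.*

***(b) True concepts.*** *Suppose each value $v$ of each concept $i$ has an anchor token, emitted only when $z_i=v$. Suppose also that, for each $i$, either $d_i=k_i-1$, or $d_i=k_i$ and some token has $p(y\mid\mathbf z)$ independent of $z_i$. If $\mathcal E\le\min_{i,v}\nu_i(v)$, then (4) holds with $\boldsymbol\lambda$ in place of $\tilde{\boldsymbol\lambda}$, for suitable $\mathbf A,\mathbf b$.*

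***(c) Exact fit.*** *If $\varepsilon=0$, there are constants $c_y>0$ with*
$$
p(y\mid\mathbf z)=c_y\prod_iK_i(w_i(y)\mid z_i), \tag{5}
$$
*and (a) and (b) hold without the restriction $q^{\mathbf x}\in\mathcal Q_R$. If also $m=\sum_i(k_i-1)$, then $\Delta(\mathbf x)=0$, so the linear mixture is exact, for every context.*

The proof is in Appendices D and E. The conditional entropy may be as large as $\sum_i\log k_i$, and the TV distance between token posteriors may equal one. An anchor for concept $i$ may depend arbitrarily on the other concepts.

**Justification for the Conditions.** Condition (i) is that of Liu et al. (2026) and Roeder et al. (2021).

Condition (ii) asks that some contexts express varied degrees of uncertainty about separate concepts. It holds with $\Gamma=1$ if each $q\in\mathcal Q_{R+1}$ is within a factor $e^{\pm\varepsilon}$ of the posterior of some context. When $\varepsilon=0$, it is enough that $m+2$ contexts have product posteriors in general position, meaning outside a null set. Indeed, by analyticity, their vectors $\log P_q$ are then either affinely independent modulo constants or affinely span all the vectors $\log P_{q_\theta}$. An exact fit of width $m$ excludes the first case, and compactness gives a finite $\Gamma$ in the second.

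Condition (iii) is a rank condition on at most $1+m(m+1)/2$ functions. If the vocabulary is larger than this, then for almost every kernel $p(y\mid\mathbf z)$ it holds for some $R,\sigma>0$. To see this, note that the listed functions are distinct monomials, so suitable profiles make their evaluation matrix invertible. These profiles are realized at $\nu$ by tokens with $p(y\mid\mathbf z)=c\prod_i\mu_{iz_i}/\nu_i(z_i)$ for small $c$, with one more token taking the remaining mass. The determinant is therefore a nonzero rational function of the kernel, and continuity extends its nonvanishing to a neighborhood of $\nu$.

Thus (ii) and (iii) impose no factorization on tokens. The restrictive hypothesis is that a softmax of width $m$ fits such data.

> **Inspiration.** Bayes' rule combines uncertain concepts by adding probabilities, while a softmax adds logits. A narrow softmax can imitate Bayes' rule only if each token acts on the concepts separately, and taking logarithms then gives the linear mixture.

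## 3. ConCA with a Unique Solution

Liu et al. (2026) note that inverting (1) is ill-posed in general, and leave unique recovery open. Under the conditions of Theorem 2.1, the unembeddings remove the ambiguity. Let
$$
U=\{y\mapsto c+\mathbf a^\top\mathbf g(y):c\in\mathbb R,\ \mathbf a\in\mathbb R^m\}.
$$

**Corollary 3.1.** *Assume the conditions of Theorem 2.1 with $\varepsilon=0$. The classes $\{w_i=a\}$ are exactly the minimal nonempty sets of tokens whose indicators lie in $U$. Two distinct classes are disjoint exactly when they belong to the same concept. Hence $\mathbf g$ determines the matrix $\mathbf A$ of part (a), up to renaming concepts and labels. On contexts with $\Delta(\mathbf x)=0$, each log-odds*
$$
\log\frac{p(\tilde z_i=a\mid\mathbf x)}{p(\tilde z_i=a'\mid\mathbf x)}
$$
*is an affine function of $\mathbf f(\mathbf x)$ whose linear part is determined by $\mathbf g$.*

Under the conditions of part (b), these include the log-odds of the true concepts, up to constants. A linear encoder is then sufficient, and no sparsity prior is needed.

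| Aspect | Liu et al. (2026) | This paper |
|---|---|---|
| Entropy $H(\mathbf z\mid\mathbf x)$ | Tends to zero | Need not be small |
| Token posteriors | TV distances tend to zero | Diverse relative to the width |
| Softmax fit | Exact | Accuracy $\varepsilon$ |
| Error | Not quantified | $\mathcal E+2\Delta(\mathbf x)$ |
| Mixing matrix | May be taken to be zero | Determined by $\mathbf g$ when $\varepsilon=0$ |

## 4. How Sharp Is the Theorem?

**Example 4.1 (The conditions are compatible).** Choose uniformly a set $S$ of at most two concepts and emit $y=(S,\mathbf z_S)$. Take contexts with generic product posteriors. Then $\mathbf f=\boldsymbol\lambda$, with $\mathbf g(y)$ the indicator vector of the reported values, is an exact fit with $m=\sum_ik_i$ and $\mathbf L=\mathbf I$. The vocabulary has $O(m^2)$ tokens.

The profiles on concept $i$ are the $k_i$ vertices of the simplex and $q_i$. The functions $1,\mu_{i1},\dots,\mu_{i,k_i-1},\mu_{i1}^2$ form a basis on these points, because $\mu_{i1}^2-\mu_{i1}$ is nonzero only at $q_i$. So the list in (iii) is a change of basis of the indicators that $y$ contains a given assignment to at most two concepts. Those indicators form a triangular system, and (iii) follows by compactness.

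Now add four contexts forming a $2\times2$ grid in the posteriors of two concepts. Shift one coordinate of $\mathbf f$ by $\varepsilon/2$ at one of them. Then (3) holds, but a second difference shows that every linear mixture has error at least $\varepsilon/8$. The dependence on $\varepsilon$ in (4) is therefore optimal up to logarithms.

**Example 4.2 (Readouts are needed without anchors).** Let $y$ be a copy of a single binary concept, flipped with probability $1/4$. The exact logit is a bounded nonconstant function of the posterior $t\in(0,1)$. It is therefore not affine in $(\log t,\log(1-t))$, and this already fails on some finite set of posteriors.

**Example 4.3 (One spare dimension).** Take two concepts with values in $\{0,1\}$. Emit $(z_1,z_2)$, except that when $z_1=z_2$ a fifth token is emitted instead with probability $1/2$. For product posteriors with log-odds $\theta_1,\theta_2$, the representation
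$$
\mathbf f=\big(\theta_1,\ \theta_2,\ \log(1+e^{\theta_1+\theta_2})\big)
$$
gives an exact fit. Anchors exist, and (iii) holds for the linear features, but $m=d_1+d_2+1$. The last coordinate has a nonzero second difference on any $2\times2$ grid, so no choice of readouts gives a linear mixture. The functions $1,\mu_{11},\mu_{11}^2,\mu_{21}$ are linearly independent here, so the example also shows that the products cannot be dropped from (iii).

Narrower models cannot carry an exact mixture either.

**Proposition 4.4.** *Assume (ii) with $\varepsilon=0$. Suppose that each $\log(P_{q_\theta}(y)/P_{q_\theta}(y'))$ is a sum of functions of single blocks $\theta_i$. Let $r_i$ be the dimension of the span of the functions $\mu_{iv}-\nu_i(v)$ at $q=\nu$. Then $m\ge\sum_ir_i$.*

In particular, $m\ge\sum_i(k_i-1)$ whenever the profiles on each concept affinely span its simplex.

In the other direction, a full-rank vocabulary limits what spare dimensions can do.

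**Theorem 4.5.** *Let the concepts be binary. Assume (i) and (ii) with $\varepsilon=0$, and let the matrix $p(y\mid\mathbf z)$ have rank $2^\ell$. Then $m\ge\ell$, and there are readouts, $\mathbf A$, $\mathbf b$ and a subspace $W$ of dimension at most $6(m-\ell)$ such that*
$$
\mathbf f(\mathbf x)-\mathbf A\tilde{\boldsymbol\lambda}(\mathbf x)-\mathbf b\in W\qquad\text{whenever }\Delta(\mathbf x)=0.
$$

Independent copies of Example 4.3 require $\dim W\ge m-\ell$, so the order is optimal.

## 5. Conclusion

The linear mixture behind ConCA needs neither nearly deterministic contexts nor nearly uninformative tokens. It follows from fitting uncertain contexts with a softmax that is narrow relative to the diversity of the vocabulary. It is stable under fitting error, and for an exact fit the unembeddings determine it.

# Appendix

## A. Related Work

**Identifiability for LLMs.** The closest statements are those of Liu et al. (2025, 2026). Both control their remainder through vanishing uncertainty and vanishing TV distance. Roeder et al. (2021) and Nielsen et al. (2026) compare two softmax models with equal or close predictions, without relating either to latent posteriors. Jiang et al. (2024) obtain linear concept directions in a different latent model, from log-odds matching and the implicit bias of gradient descent.

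**Factored representations.** Trager et al. (2024) show that factorization of a softmax distribution is equivalent to additive structure in its embeddings. They also observe that independence on a spanning set of contexts extends to all contexts, an idea we use at the end of Appendix E. Shai et al. (2026) assume that token operators are tensor products, and deduce that beliefs can be stored in $\sum_i(k_i-1)$ dimensions. Theorem 2.1 runs in the other direction, from width to factorization. Saurez et al. (2026) argue that limited capacity favors shared directions for tokens with common attributes. The rank constraint we use is the softmax bottleneck of Yang et al. (2018), and anchor tokens come from topic modeling (Arora et al., 2012).

**Proof ideas.** Nagaoka (2017) characterizes families that are both mixture and exponential families. He shows that their logit space is closed under multiplication and so comes from a partition. This is essentially the exact one-concept case of our theorem, and Lemma D.6 is an approximate form of his argument. With several concepts the logit space is not closed under multiplication, and the new step is to eliminate interactions (Lemmas D.4 and D.5). Corollary 3.1 adapts the fact that Boolean functions of degree one depend on one coordinate, whose stable form is due to Friedgut et al. (2002).

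## B. Limitations and Discussion

**Theoretical limitations.** Conditions (ii) and (iii) are not implied by those of Liu et al. (2026). They describe a different regime, and Proposition C.1 covers the original one. Condition (iii) ties the width to the concepts and excludes $m<\sum_i(k_i-1)$. At equality, an exact fit forces $|\mathcal V|\ge\prod_ik_i$, whereas at width $\sum_ik_i$ a quadratic vocabulary is possible. The powers of $m$ and $\sigma$ in $\mathcal E$ are not claimed to be optimal.

**Discussion.** Assumption (3) is stronger than small excess cross-entropy. We report no experiments and do not claim that existing LLMs satisfy the conditions.

## C. Comparison with the Result of Liu et al. (2026)

Let $\varepsilon=0$, and let $\tau$ be the largest TV distance between two posteriors $p(\mathbf z\mid y)$. Their regularity condition implies $\tau\to0$. By data processing,
$$
\mathbb E_{\mathbf x}\Big|\frac{p(y\mid\mathbf x)}{p(y)}-1\Big|=2\,\mathrm{TV}\big(p(\mathbf x\mid y),p(\mathbf x)\big)\le2\tau .
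$$
Apply Markov's inequality to $y_0,\dots,y_m$, with $m$ fixed. This gives $\mathbf L^\top(\mathbf f(\mathbf x)-\mathbf b)\to0$ in probability for suitable $\mathbf b$, which is (1) with $\mathbf A=0$.

We next determine how far their conditions can be weakened if posteriors may be arbitrarily dependent. Call a token *$\gamma$-simple* if the support of $p(y\mid\cdot)$ is either the whole latent space or a slice $\{z_i=v\}$, and $\log p(y\mid\cdot)$ varies by at most $\gamma$ on that support. Write $\boldsymbol\lambda(q)$ for the vector of log-marginals of $q$.

**Proposition C.1.**

*(a) Assume (i) and $\varepsilon=0$. If $y_0,\dots,y_m$ are $\gamma$-simple, there are $\mathbf A,\mathbf b$ with $\|\mathbf L^\top(\mathbf f(\mathbf x)-\mathbf A\boldsymbol\lambda(\mathbf x)-\mathbf b)\|_\infty\le\gamma$ whenever $\boldsymbol\lambda(\mathbf x)$ is finite.*

*(b) Fix any $h>0$, vectors $B_y$ and numbers $c_y$, and put $r_y(q)=\log P_q(y)-B_y^\top\boldsymbol\lambda(q)-c_y$. Suppose $|r_y(q)-r_{y'}(q)|\le\gamma$ for all $y,y'$ and all full-support $q$ of entropy at most $h$. Then every token is $4\gamma$-simple.*

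If $p(\mathbf z)\ge\pi>\tau$ for all $\mathbf z$, every token is $\log\frac{\pi+\tau}{\pi-\tau}$-simple. So (a) contains the earlier theorem for priors bounded below, with no entropy condition. Part (b) shows that low entropy alone cannot handle a token that reports two concepts. A dependence term such as $\Delta$ is therefore needed.

*Proof.* (a) We have $p(y\mid\mathbf x)=p(\mathbf z\in C\mid\mathbf x)\,\mathbb E[p(y\mid\mathbf z)\mid\mathbf z\in C,\mathbf x]$, where $C$ is the support of $p(y\mid\cdot)$. The logarithm of the first factor is zero or an entry of $\boldsymbol\lambda(\mathbf x)$. The logarithm of the second is within $\gamma/2$ of a constant. Subtract the equation for $y_0$ from that for $y_j$.

(b) Subtracting a common vector from all $B_y$, assume $\min_yB_{y,iv}=0$ for each $(i,v)$.

*Step 1 (Supports).* Let $p(y\mid\mathbf z)>0$ and $v\ne z_i$. Start from a product law close to the point mass $\delta_{\mathbf z}$, and let $q_i(v)\to0$ by moving its mass to $z_i$. If $B_{y,iv}>0$, then $r_y\to\infty$, while $r_{y'}$ stays bounded above for a token with $B_{y',iv}=0$. Hence $B_{y,iv}=0$.

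It follows that $r_y(q)\to\rho_y(\mathbf z):=\log p(y\mid\mathbf z)-c_y$ as $q\to\delta_{\mathbf z}$, whenever $p(y\mid\mathbf z)>0$. Every $\mathbf z$ emits some token, so all $r_y$ are bounded near each point mass. The set
$$
C_y=\{\mathbf z:B_{y,iv}=0\text{ whenever }v\ne z_i\}
$$
contains the support of $p(y\mid\cdot)$. It equals that support, since $B_y^\top\boldsymbol\lambda(q)\to0$ as $q\to\delta_{\mathbf z}$ with $\mathbf z\in C_y$, and $r_y$ stays bounded. So the support fixes values $v_i$ on a set $S_y$ of concepts, and $B_y$ is positive exactly at these pairs $(i,v_i)$.

*Step 2 (Only one concept).* Let $S_y\neq\emptyset$, $\mathbf z\in C_y$ and $\mathbf z'\notin C_y$. Take $q=(1-t-t^2)\delta_{\mathbf z'}+t\delta_{\mathbf z}+t^2\,\mathrm{Unif}$. As $t\to0$,
$$
r_y(q)=\Big(1-\sum_{i\in S_y:\,z_i'\ne v_i}B_{y,iv_i}\Big)\log t+\rho_y(\mathbf z)+o(1).
$$
By boundedness, the numbers $B_{y,iv_i}$ sum to one over every nonempty subset of $S_y$. Thus $|S_y|=1$. The same limit gives $|\rho_y(\mathbf z)-\rho_{y'}(\mathbf z')|\le\gamma$ whenever $p(y'\mid\mathbf z')>0$. Hence $\rho_y$ varies by at most $2\gamma$.

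*Step 3 (Tokens with full support).* Let $y'$ have full support. If some token $y$ is supported on a slice, each $\rho_{y'}(\mathbf z')$ is within $\gamma$ of a value of $\rho_y$. This follows from Step 1 if $\mathbf z'\in C_y$, and from Step 2 otherwise. So $\rho_{y'}$ varies by at most $4\gamma$. If all tokens have full support, the identity $\sum_ye^{c_y+\rho_y(\mathbf z)}=1$ puts every $\rho_y(\mathbf z)$ within $\gamma$ of $-\log\sum_ye^{c_y}$. ∎

## D. Lemmas for a Narrow Softmax

All distances between functions on $\mathcal V$ are in the sup norm $\|\cdot\|$. Put $N=D+2\ge4$ and $\varepsilon_0=4\Gamma\varepsilon$, and assume $\varepsilon_0<1/e$. Appendix E verifies the smallness assumptions made here.

By (3), $\log p(\cdot\mid\mathbf x)-\beta$ is within $\varepsilon$ of $U$. By (ii), $\log P_q-\beta$ is then within $(\Gamma+1)\varepsilon$ of $U$ for $q\in\mathcal Q_{R+1}$. Therefore
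$$
\operatorname{dist}(\log P_{q'}-\log P_q,\ U)\le\varepsilon_0\qquad(q,q'\in\mathcal Q_{R+1}). \tag{6}
$$

**Lemma D.1 (Taylor coefficients).** *Let $H$ be a $\mathbb C^{\mathcal V}$-valued holomorphic function on the polydisc $\|s\|_\infty<1/4$, with $\|H\|\le1$. Suppose that for real $s$, $H(s)$ is real and within $\varepsilon_0$ of $U$. Then each Taylor coefficient of $H$ at $0$ of order at most $N$ is within $C_N'\varepsilon_0\log^N(1/\varepsilon_0)$ of $U$, where $C_N'$ depends only on $N$. The bound is read as zero if $\varepsilon_0=0$.*

*Proof.* The case $\varepsilon_0=0$ follows by differentiation. Otherwise, by duality, it suffices to bound the coefficients of $\alpha^\top H$ for real $\alpha\perp U$ with $\|\alpha\|_1\le1$. For a real vector $\mathbf e$ with $\|\mathbf e\|_\infty\le1$, put $h(\zeta)=\alpha^\top H(\zeta\mathbf e/4)$. Then $|h|\le1$ on the unit disc and $|h|\le\varepsilon_0$ on $(-1,1)$.

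The two-constants theorem (Ransford, 1995, §4.3), applied on each half-disc, gives $|h(\zeta)|\le\varepsilon_0^{\omega(\zeta)}$. Here $\omega$ is the harmonic measure of the diameter:
$$
\omega(\zeta)=1-\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\ge1-\frac4\pi\arctan|\zeta|\ge1-2|\zeta|.
$$
So $|h|\le e^2\varepsilon_0$ on the circle $|\zeta|=1/\log(1/\varepsilon_0)$. By Cauchy's estimate, the homogeneous part of $\alpha^\top H$ of degree $n\le N$ is at most $e^2\varepsilon_0(4\log(1/\varepsilon_0))^N$ in modulus on the real unit cube.

A given coefficient involves at most $N$ variables. Set the others to zero and use equivalence of norms on polynomials of degree at most $N$ in $N$ variables. ∎

Fix $q\in\mathcal Q_R$. For $i\ne j$, $v<k_i$ and $v'<k_j$, write $\mu=\mu_{iv}$, $\mu'=\mu_{jv'}$ and
$$
\kappa(y)=\operatorname{Cov}\big(\mathbb 1[z_i=v],\mathbb 1[z_j=v']\ \big|\ y\big).
$$
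Note that $\|\kappa\|\le1/4$.

**Lemma D.2 (What the unembeddings must contain).** *Under (ii), the following functions have norm at most one and lie within $\eta:=NC_N'\varepsilon_0\log^N(1/\varepsilon_0)$ of $U$:*

1. *every monomial of degree at most $N$ in $\mu_{i1},\dots,\mu_{i,k_i-1}$, for each $i$;*
2. *$\kappa$, $\mu\kappa$, $\mu'\kappa$ and $\mu\mu'\kappa-\kappa^2/2$.*

*Proof.* The norm bounds are immediate. Reweight $q$ by $1+\sum_{v<k_i}s_v\mathbb 1[z_i=v]$. For real $\|s\|_\infty<1/4$, the resulting law $q'$ lies in $\mathcal Q_{R+1}$. Up to a term constant in $y$,
$$
\log P_{q'}-\log P_q=\log\Big(1+\sum_vs_v\mu_{iv}\Big).
$$
Each Taylor coefficient of order $n\geq1$ is the corresponding monomial times a number of modulus at least $1/n$.

Reweighting instead by $(1+s\mathbb 1[z_i=v])(1+t\mathbb 1[z_j=v'])$ gives
$$
\log\big(1+\mu s+\mu't+(\mu\mu'+\kappa)st\big).
$$
Near the origin this equals
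$$
\log(1+\mu s)+\log(1+\mu't)+\log\Big(1+\frac{\kappa st}{(1+\mu s)(1+\mu't)}\Big). \tag{7}
$$
The coefficients of $st$, $s^2t$, $st^2$ and $s^2t^2$ are $\kappa$, $-\mu\kappa$, $-\mu'\kappa$ and $\mu\mu'\kappa-\kappa^2/2$.

On the complex polydisc, both reweightings give functions $\log(1+\xi)$ with $|\xi|\le9/16$. Their modulus is at most $\log(16/7)<1$. Apply (6) and Lemma D.1. ∎

From now on assume (iii), which forces $\sigma\le1$. Let $M_i$ be the span of $1$ and the features of concept $i$, and put $M=\sum_iM_i$. Then $\dim M=m+1$. Each $u\in M$ has a unique form $u=c+\sum_ju_j$, with $u_j$ a combination of the features of concept $j$. Write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. Put $\delta=5\eta/\sigma$, and assume $\delta\le\sigma/2$.

**Lemma D.3 (The features use up the width).** *Every function in Lemma D.2 is within $\delta$ of $M$. If $\varepsilon=0$, then $U=M$.*

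*Proof.* Define a linear map $T:M\to U$ by sending $1$ and each feature to a nearest point of $U$. Then
$$
\|Tu-u\|\le\eta\|u\|_1\le(\eta/\sigma)\|u\|\le\|u\|/2.
$$
So $T$ is injective, and it is onto because $\dim U\le m+1$. For $h$ in Lemma D.2, choose $u$ with $\|Tu-h\|\le\eta$. Then $\|Tu\|\le2$ and $\|u\|\le4$, so $\|h-u\|\le\eta+4\eta/\sigma\le\delta$. If $\varepsilon=0$, then $T$ is the identity. ∎

**Lemma D.4 (Localization to one concept).** *Let $\|h\|\le1$, $\delta\le\rho\le1$ and $v<k_i$. Suppose $u\in M$ satisfies $\|h-u\|\le\rho$, and $\mu_{iv}h$ is within $\rho$ of $M$. Then*
$$
\sum_{j\ne i}\|u_j\|_1\le4\rho/\sigma^2.
$$

**Intuition.** Multiplying a feature of another concept by $\mu_{iv}$ creates a product, and (iii) keeps products away from $M$.

*Proof.* Since $\|u\|\le2$, we have $\|u_i\|_1\le2/\sigma$. The function $\mu_{iv}u$ is within $2\rho$ of $M$. Its part $c\mu_{iv}$ lies in $M$. Its part $\mu_{iv}u_i$ is within $2\delta/\sigma$ of $M$, by Lemma D.3. Hence $\sum_{j\ne i}\mu_{iv}u_j$ is within $4\rho/\sigma$ of $M$. This function is a combination of distinct listed products, with coefficient norm $\sum_{j\ne i}\|u_j\|_1$. Apply (iii) to its difference from a nearest point of $M$. ∎

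**Lemma D.5 (Tokens do not couple concepts).** *For every $q\in\mathcal Q_R$, we have $\|\kappa\|\le22\delta/\sigma^3$.*

**Intuition.** The covariance is localized to concept $i$ and also to concept $j$, so it is nearly constant. The fourth-order coefficient then forces that constant to be nearly zero.

*Proof.* Choose $u=c+\sum_lu_l\in M$ within $\delta$ of $\kappa$. Both $\mu\kappa$ and $\mu'\kappa$ are within $\delta$ of $M$. Lemma D.4, applied for $i$ and for $j$, gives $\sum_l\|u_l\|_1\le8\delta/\sigma^2$. Thus $\|\kappa-c\|\le9\delta/\sigma^2$. Clipping $c$ to $[-1/4,1/4]$ preserves this bound. Now
$$
\big(\mu\mu'\kappa-\tfrac12\kappa^2\big)-\big(c\mu\mu'-\tfrac12c^2\big)=(\kappa-c)\big(\mu\mu'-\tfrac12(\kappa+c)\big),
$$
and the last factor has norm at most $5/4$. By Lemma D.3, $c\mu\mu'$ is therefore within $13\delta/\sigma^2$ of $M$. Condition (iii) gives $|c|\le13\delta/\sigma^3$. Add the two bounds. ∎

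**Lemma D.6 (Profiles cluster).** *Let $q=\nu$. For each $i$ there is a surjection $w_i:\mathcal V\to[d_i+1]$ such that tokens with the same label have profiles within $\ell_1$ distance $\tau_i:=240\,d_i^3\delta/\sigma^3$.*

*Proof.* Put $n=d_i+1$. Choose tokens $y^1,\dots,y^n$ maximizing the absolute determinant of the evaluation matrix of a basis of $M_i$ (the classical Fekete points). By Cramer's rule there is a basis $\chi_1,\dots,\chi_n$ of $M_i$ with $\chi_a(y^b)=\mathbb 1[a=b]$ and $\|\chi_a\|\le1$. Also $\sum_a\chi_a=1$.

For $v<k_i$, put $h=(\mu_{iv}-\mu_{iv}(y^a))\chi_a$, so that $\|h\|\le1$. Both $h$ and $\mu_{iv}h$ are polynomials in the profile, of degree at most $D+2$ and coefficient norm at most $2/\sigma$. They are therefore within $\rho=2\delta/\sigma\le1$ of $M$. By Lemma D.4, some $u\in M_i$ satisfies
$$
\|h-u\|\le\rho+4\rho/\sigma^2\le10\delta/\sigma^3.
$$
Now $h$ vanishes at every $y^b$, and $u=\sum_bu(y^b)\chi_b$. Hence $\|h\|\le10(n+1)\delta/\sigma^3$.

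Let $w_i(y)$ be an index $a$ maximizing $|\chi_a(y)|$. Then $w_i(y^a)=a$, and the maximum is at least $1/n$. So for $a=w_i(y)$ and $v<k_i$,
$$
|\mu_{iv}(y)-\mu_{iv}(y^a)|\le10n(n+1)\delta/\sigma^3\le60\,d_i^2\delta/\sigma^3.
$$
Two tokens with the same label differ by at most twice this in each of $k_i-1\le d_i$ coordinates. The last coordinate at most doubles the total. ∎

## E. Proof of Theorem 2.1

**Intuition.** The covariances $\kappa$ are the mixed second derivatives of the logits. Lemma D.5 therefore makes the logits additive over concepts. Lemma D.6 identifies each summand with one of $d_i+1$ log-posteriors.

*Proof.* Define $\eta$ and $\delta$ as in Appendix D. Take $C_D$ large enough that $\mathcal E\le1$ implies $\varepsilon_0<1/e$ and
$$
2\varepsilon+502\,m^3e^{2R}\delta/\sigma^3\le\mathcal E.
$$
This is possible because $\log(1/\varepsilon_0)\le\log(e+1/\varepsilon)$. It also gives $\delta\le\sigma/2$ and $\tau_i\le\mathcal E$. All profiles below are taken at $\nu$.

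**Step 1 (Additivity).** Put $\Lambda_\theta(y)=\log\mathbb E_\nu[\exp(\sum_i\theta_{iz_i})\mid y]$. For $i\ne j$, its derivative in $\theta_{iv}$ and $\theta_{jv'}$ is the covariance $\kappa(y)$ under $q_\theta$.

Let $\theta^{(i)}$ keep only block $i$ of $\theta$, and let $\theta^{<i}$ keep only the earlier blocks. Then
$$
\Lambda_{\theta^{<i}+\theta^{(i)}}-\Lambda_{\theta^{<i}}-\Lambda_{\theta^{(i)}}=\int_0^1\!\!\int_0^1\partial_s\partial_t\,\Lambda_{s\theta^{<i}+t\theta^{(i)}}\,ds\,dt.
$$
Sum over $i$, and use Lemma D.5 and $\|\theta\|_1\le mR$. For $\|\theta\|_\infty\le R$ we get
$$
\Big\|\Lambda_\theta-\sum_i\Lambda_{\theta^{(i)}}\Big\|\le11\,m^2R^2\delta/\sigma^3.
$$
For $q=q_\theta$ and a probability vector $\mu$ on $[k_i]$, put $\psi_i(\mu)=\log\sum_v\mu(v)q_i(v)/\nu_i(v)$. The normalizing constants cancel, so the last bound reads
$$
\Big|\log P_q(y)-\log P_\nu(y)-\sum_i\psi_i(\mu_i(y))\Big|\le11\,m^2R^2\delta/\sigma^3. \tag{8}
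$$

**Step 2 (Readouts).** Take the labels from Lemma D.6. Under $\mathbf z\sim\nu$, define
$$
K_i(a\mid v)=\Pr(w_i(y)=a\mid z_i=v),\qquad\pi_{ia}=\Pr(w_i(y)=a)>0.
$$
The vector $\bar\mu_{ia}(v)=\nu_i(v)K_i(a\mid v)/\pi_{ia}$ is an average of the profiles with label $a$. It is therefore within $\tau_i$ of each of them. Moreover,
$$
\psi_i(\bar\mu_{ia})=\log\sum_vK_i(a\mid v)q_i(v)-\log\pi_{ia}. \tag{9}
$$
The map $\psi_i$ is $e^{2R}$-Lipschitz in $\ell_1$. Since $R^2\le e^{2R}$ and $\sum_id_i^3\le m^3$, (8) gives
$$
\Big|\log P_q(y)-\log P_\nu(y)-\sum_i\psi_i(\bar\mu_{i,w_i(y)})\Big|\le251\,m^3e^{2R}\delta/\sigma^3. \tag{10}
$$

**Step 3 (Part (a)).** Take $q=q^{\mathbf x}$. The sum in (9) is then $p(\tilde z_i=a\mid\mathbf x)$. Also
$$
(\mathbf L^\top\mathbf f(\mathbf x))_j=\log\hat p(y_j\mid\mathbf x)-\log\hat p(y_0\mid\mathbf x)-\beta(y_j)+\beta(y_0).
$$
Replacing $\hat p$ by $P_q$ costs at most $2\varepsilon+2\Delta(\mathbf x)$. Substitute (9) and (10) for $y_j$ and $y_0$, and collect the terms independent of $\mathbf x$ in $\mathbf L^\top\mathbf b$. This proves (4).

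**Step 4 (Part (b)).** An anchor for $z_i=v$ has the vertex $\mathbf e_v$ as its profile. A token whose emission does not depend on $z_i$ has profile $\nu_i$, because $\nu$ is a product law. So concept $i$ has $d_i+1$ special profiles, at pairwise $\ell_1$ distance at least $2\min_v\nu_i(v)>\tau_i$.

They therefore have distinct labels, and each label has exactly one of them. Thus (10) remains true with each $\bar\mu_{ia}$ replaced by the special profile with label $a$. Since
$$
\psi_i(\mathbf e_v)=\log q_i(v)-\log\nu_i(v),\qquad\psi_i(\nu_i)=0,
$$
Step 3 gives (4) with $\boldsymbol\lambda$.

**Step 5 (Part (c)).** If $\varepsilon=0$, then $\delta=0$. On an open set of $\theta$,
$$
e^{\Lambda_\theta(y)}=\prod_i\sum_v\bar\mu_{i,w_i(y)}(v)e^{\theta_{iv}}.
$$
The functions $\exp(\sum_i\theta_{iz_i})$, indexed by $\mathbf z$, are linearly independent. So the posterior of $\mathbf z\sim\nu$ given $y$ is $\prod_i\bar\mu_{i,w_i(y)}$. Bayes' rule gives (5), with $c_y=P_\nu(y)/\prod_i\pi_{i,w_i(y)}$. The left side of (10) then vanishes for every $q=q^{\mathbf x}$, and Steps 3 and 4 apply to all contexts.

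Finally, let $m=\sum_i(k_i-1)$. The functions $\mu_{i1},\dots,\mu_{ik_i}$ are linearly independent and depend only on $w_i$, which takes $k_i$ values. Hence $K_i$ is invertible, and the functions $\mathbf z\mapsto\prod_iK_i(a_i\mid z_i)$ form a basis. Compare coefficients in
$$
\sum_yp(y\mid\mathbf z)=1=\sum_{\mathbf a}\prod_iK_i(a_i\mid z_i).
$$
This gives $\sum_{y:\mathbf w(y)=\mathbf a}c_y=1$, so every label vector $\mathbf a$ occurs.

For any context, (5) gives $p(y\mid\mathbf x)=c_y\,p(\tilde{\mathbf z}=\mathbf w(y)\mid\mathbf x)$. The function $\log p(\cdot\mid\mathbf x)-\log P_\nu$ lies in $U=M$, so it is a sum of functions of single labels. Since $P_\nu(y)=c_y\prod_i\pi_{i,w_i(y)}$, the law $p(\tilde{\mathbf z}\mid\mathbf x)$ is a product. Applying $\bigotimes_iK_i^{-1}$ shows that $p(\mathbf z\mid\mathbf x)$ is a rank-one tensor, hence the product of its marginals. Therefore $\Delta(\mathbf x)=0$. ∎

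## F. Proofs for Sections 3 and 4

### F.1 Proof of Corollary 3.1

At $q=\nu$ we have $U=M$. The space $M_i$ has dimension $d_i+1$ and consists of functions of $w_i$, so it contains all such functions.

Let $u=c+\sum_ju_j\in U$ take values in $\{0,1\}$. From $u^2=u$ and $u_j^2\in M_j$ we get $\sum_{i<j}u_iu_j\in M$. By (iii), at most one $u_j$ is nonzero. So $u$ indicates a union of classes of one concept.

For $i\ne j$, (iii) also shows that products of $M_i$ and $M_j$ span a space of dimension $(d_i+1)(d_j+1)$. Hence every pair of labels occurs. Classes of different concepts therefore intersect, and neither contains the other. This proves the first two claims. The formula in Theorem 2.1(a) then determines $\mathbf A$.

We have $\mathbf At=0$ exactly when $\sum_{i,a}t_{ia}\mathbb 1[w_i=a]$ takes the same value at $y_0,\dots,y_m$. This function lies in $U$, so by (i) it is then constant. By (iii), that happens exactly when $t$ is constant on each concept's block. Each difference $t_{ia}-t_{ia'}$ is thus a linear function of $\mathbf At$. Apply this to $t=\tilde{\boldsymbol\lambda}(\mathbf x)$. ∎

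### F.2 Proof of Proposition 4.4

Work at $q=\nu$. By hypothesis, the mixed Taylor coefficients of (7) do not depend on $y$. So $\kappa$ and $\mu\kappa$ are constant. The concepts are independent under $\nu$, so the law of total covariance gives
$$
0=\kappa+\operatorname{Cov}_{y\sim P_\nu}(\mu,\mu').
$$
If $\kappa\ne0$, then $\mu$ is constant, and this equation is violated. Hence $\kappa=0$ and $\operatorname{Cov}(\mu,\mu')=0$.

The centered profile spaces of different concepts are therefore orthogonal in $L^2(P_\nu)$, to each other and to the constants. They lie in $U$ by Lemma D.2. Thus $1+\sum_ir_i\le m+1$. ∎

### F.3 Proof of Theorem 4.5

**Intuition.** The unembeddings must record which irreducible factors each token has. A factor involving several concepts is too rare to carry a full bit, so it uses its dimension inefficiently.

**Step 1 (Factors lie in the unembedding space).** For a product law with $t_i=q_i(1)$, each $P_q(y)$ is a polynomial of degree at most one in each $t_i$, positive on the open cube. Let $\Phi$ be the set of nonconstant real irreducible factors of these polynomials, normalized to equal one at $\nu$. They are positive on the open cube, and none is repeated within a polynomial. Let $u_\phi(y)$ indicate that $\phi$ divides the polynomial of $y$. Then
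$$
\log P_q-\log P_\nu=\sum_{\phi\in\Phi}u_\phi\log\phi(t). \tag{11}
$$

The functions $\log\phi$ are linearly independent on any open subset of the cube. Indeed, suppose $\sum_\phi\alpha_\phi\log\phi=0$. Differentiate in a variable $t_i$ occurring in $\phi_0$ and clear denominators. Then $\phi_0$ divides $\alpha_{\phi_0}(\partial_i\phi_0)\prod_{\phi\ne\phi_0}\phi$, so $\alpha_{\phi_0}=0$.

By (6), the left side of (11) lies in $U$ on an open set. Pairing with vectors orthogonal to $U$ shows that every $u_\phi$ lies in $U$.

**Step 2 (Decomposition).** When $\Delta(\mathbf x)=0$, (11) at $q=q^{\mathbf x}$ gives
$$
\mathbf f(\mathbf x)=\mathbf b+\sum_\phi\mathbf a_\phi\log\phi(t),\qquad \mathbf L^\top\mathbf a_\phi=\big(u_\phi(y_j)-u_\phi(y_0)\big)_j.
$$
The factors involving only $t_i$ are affine and nonnegative on $[0,1]$. After scaling by a small constant, they are the posterior probabilities of distinct values of one readout of $z_i$. One further value takes the remaining mass and gets a zero column in $\mathbf A$.

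Let $W$ be the span of the vectors $\mathbf a_\phi$ of multivariate factors. Then $\dim W\le n$, where $n$ is the dimension, modulo constants, of the span of their indicators.

**Step 3 (Counting).** Since $\dim U\le m+1$, we can choose indicators of $n$ multivariate factors and at most $m-n$ univariate factors which, together with $1$, span all the $u_\phi$.

Choose $2^\ell$ tokens with linearly independent polynomials, and let $Y$ be uniform on them. The chosen indicators determine the polynomial of $Y$ up to scale, so they determine $Y$.

Among polynomials of degree at most one in each variable, the multiples of a multivariate $\phi$ form a space of dimension at most $2^{\ell-2}$. Hence $\Pr(u_\phi(Y)=1)\le1/4$, and this indicator has entropy below $0.82$ bits. Subadditivity of entropy gives
$$
\ell\le(m-n)+0.82\,n.
$$
Therefore $m\ge\ell$ and $n\le6(m-\ell)$. ∎
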